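# When the quadratic mean is the sharp viscosity threshold for split variational inclusion and fixed point problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The viscosity method of Husain, Khairoowala and Asad uses a $\rho$-Lipschitzian mapping with weight $\beta$ and a strongly positive operator $D$ with weight $\mu$. It requires $\beta\rho/\mu$ to lie below the spectrum of $D$. We study how far this requirement can be relaxed when $D$ is self-adjoint and the relaxation parameters are nondegenerate. Let $d_1\le d_2$ be the two lowest min–max values of $D$, and let $Q=\sqrt{(d_1^2+d_2^2)/2}$. Suppose that $d_2\le(2+\sqrt5)d_1$ or that the common solution set is affine. We prove that, for $\beta\rho<\mu Q$, bounded iterates are relatively compact and cluster only at solutions of the associated, possibly nonmonotone, variational inequality. For every $D$, this can fail when $\beta\rho>\mu Q$. Without either supposition the conclusion holds for $\beta\rho\le0.973\,\mu Q$. However, an example in $\mathbb R^6$ with large $d_2/d_1$ shows that it can fail below $\mu Q$.

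Keywords: Split variational inclusion problem, Viscosity method, Nonmonotone variational inequality, Minimal surface, Counterexample

2020 MSC: 47H10, 47J25, 49J40

## 1 Introduction

Let $\mathbb H_1,\mathbb H_2$ be real Hilbert spaces with $\dim\mathbb H_1\ge2$, and let $A:\mathbb H_1\to\mathbb H_2$ be bounded and linear. Let $B_j$ be a maximal monotone operator on $\mathbb H_j$, with resolvent $J^{B_j}_\lambda=(I+\lambda B_j)^{-1}$. The split variational inclusion problem [5, 14] asks for a point $x$ with
$$0\in B_1x,\qquad 0\in B_2(Ax).\tag{1.1}$$
Given nonexpansive mappings $S_1,\dots,S_N$ on $\mathbb H_1$, we write $\mathcal J$ for the closed convex set of their common fixed points that solve (1.1).

In 2012, Byrne et al. [5] solved (1.1) by a resolvent iteration. Kazmi and Rizvi [9] added a viscosity term and one fixed point constraint. Zhou and Wang [19] handled several fixed point constraints by composing the relaxations $S_i^m=(1-\delta_m^i)I+\delta_m^iS_i$. In 2023, Husain, Khairoowala and Asad [8] combined these devices in the scheme
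$$\begin{cases}v_m=J_\lambda^{B_1}\big(x_m+\delta A^*(J_\lambda^{B_2}-I)Ax_m\big),\\ w_m=\gamma_mx_m+(1-\gamma_m)S_N^m\cdots S_1^mv_m,\\ x_{m+1}=\alpha_m\beta g(x_m)+\sigma_mx_m+((1-\sigma_m)I-\alpha_m\mu D)w_m.\end{cases}\tag{1.2}$$
Here $\beta,\mu>0$, the mapping $g$ is $\rho$-Lipschitzian with $\rho>0$, and $D$ is a strongly positive bounded linear operator. The aim is to find $p\in\mathcal J$ such that
$$\langle(\mu D-\beta g)p,\,x-p\rangle\ge0\qquad\forall x\in\mathcal J.\tag{1.3}$$

Throughout, $D$ is self-adjoint and the $\delta^i_m$ stay away from $0$ and $1$. These properties are used tacitly in Steps 1 and 4 of the proof in [8]. Put
$$d_1=\inf_{\|x\|=1}\langle Dx,x\rangle,\qquad d_2=\sup_{y\ne0}\ \inf_{\|x\|=1,\,x\perp y}\langle Dx,x\rangle,\qquad Q=\sqrt{\frac{d_1^2+d_2^2}2}.$$

Following Marino and Xu [13], the authors of [8] assume $\beta\rho<\mu d_1$, which makes (1.3) strongly monotone. Results for nonmonotone variational inequalities commonly assume a Minty solution instead; see [12]. We assume neither.

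The closest earlier work concerns smooth differential equations in $\mathbb R^n$. Smith [17] and Li and Muldowney [10, 11] showed that contraction of areas excludes periodic orbits and forces convergence to equilibria. For $u'=g(u)-Du$ this gives the condition $\rho<(d_1+d_2)/2$; see Ofir, Ovseevich and Margaliot [15, Theorem 2]. Area contraction cannot go beyond this arithmetic mean in any metric. Indeed, $g=\rho I$ then gives an equilibrium whose two leading eigenvalues have positive sum. This limitation of the method is discussed in [1, Section 1.1].

Motivated by these works, we ask for which values of $\beta\rho/\mu$ the bounded sequences generated by (1.2) must approach the solution set of (1.3) in norm. We obtain the following answers.

- They do for $\beta\rho<\mu Q$, if $d_2\le(2+\sqrt5)d_1$ or $\mathcal J$ is affine (Theorem 3.1).
- The number $Q$ cannot be increased for any $D$ (Example 4.1).
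- For arbitrary $d_2/d_1$ and $\mathcal J$, they do for $\beta\rho\le0.973\,\mu Q$ (Theorem 3.1). The constant $0.973$ cannot be replaced by any number sufficiently close to $1$ (Theorem 4.3).

For $D=\operatorname{diag}(1,4)$, for instance, the bound of [8] is $1$, the arithmetic mean is $2.5$, and the exact threshold is $\sqrt{8.5}\approx2.915$. We do not determine the exact threshold for general $\mathcal J$ when $d_2>(2+\sqrt5)d_1$, and we do not treat the borderline case $\beta\rho=\mu Q$.

## 2 Preliminaries

In this section $\mu=\beta=1$ and $F=D-g$. Let $C\subset\mathbb H_1$ be nonempty, closed and convex, with metric projection $P_C$ and normal cone $N_C$, and put
$$\mathrm{Sol}=\{p\in C:-Fp\in N_C(p)\}.$$
The letter $K$ denotes constants that may change from line to line.

By the min–max principle there is a unit vector $\mathbf e$ such that
$$\langle Dx,x\rangle\ge d_2\|x\|^2-(d_2-d_1)\langle x,\mathbf e\rangle^2,\tag{2.1}$$
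and $D\mathbf e=d_1\mathbf e$ if $d_1<d_2$. Define
$$q=\max\Big\{\frac{d_1}{d_2},\ \sqrt5-2\Big\},\qquad\Theta=\frac{d_2+qd_1}{\sqrt{2(1+q^2)}}.\tag{2.2}$$
Then $\Theta/Q=\cos(\arctan q-\arctan(d_1/d_2))$. Hence $0.973\,Q<\Theta\le Q\le d_2$, and $\Theta=Q$ when $d_2\le(2+\sqrt5)d_1$.

**Lemma 2.1** ([7]). *If $T$ is nonexpansive on a Hilbert space, $y_k\rightharpoonup y$ and $y_k-Ty_k\to0$, then $Ty=y$.*

**Lemma 2.2** ([4, Chapter III]). *Let $G:\mathbb H_1\to\mathbb H_1$ be Lipschitzian, $h\in L^\infty(a,b;\mathbb H_1)$ and $p\in C$. There is a unique Lipschitzian $u:[a,b]\to C$ with $u(a)=p$ and $h-Gu-u'\in N_C(u)$ almost everywhere.*

For $G=F$, $h=0$ and $a=0$ we write $u(t)=\Phi_tp$. The stationary points of $\Phi$ are the points of $\mathrm{Sol}$.

**Lemma 2.3** ([6], [18, Chapter I]). *Let $\Gamma$ be a smooth regular oriented Jordan curve in a finite-dimensional Euclidean space. There is a harmonic mapping $X$ of the unit disc, smooth up to the boundary, whose two partial derivatives are everywhere orthogonal and of equal length, and which maps the unit circle onto $\Gamma$ by an orientation-preserving homeomorphism.*

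The remaining lemmas replace contraction of areas by the following property.

**Definition 2.4.** A Lipschitzian mapping $f$ satisfies the *loop inequality* with constant $K$ if
$$\int_0^T\chi\|\Gamma'\|^2dt\le KE,\qquad\text{where}\quad E=\int_0^T\|\Gamma'\|\,\|\chi\Gamma'-f(\Gamma)\|\,dt,\tag{2.3}$$
for every closed Lipschitzian curve $\Gamma:[0,T]\to\mathbb H_1$ and every Borel function $\chi:[0,T]\to\{0,1\}$.

Taking $\chi=1$ shows that $u'=f(u)$ then has no nonconstant periodic solution.

**Lemma 2.5.** *Let $\rho<\Theta$, and let $\varphi$ be convex with Lipschitzian gradient. Then $f=g-D-\nabla\varphi$ satisfies the loop inequality with a constant depending only on $d_1,d_2,\rho$.*

**Proof.** The only properties of $D$ that we use are symmetry and (2.1). Both sides of (2.3) are continuous under $W^{1,2}$ convergence of $\Gamma$, so we may replace $\Gamma$ by a partial sum of its Fourier series. This lies in a finite-dimensional subspace containing $\mathbf e$. Compressing $g$ and $D$ to that subspace and restricting $\varphi$ does not increase $E$. By mollification we may take $g$ and $\varphi$ smooth.

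Next add an orthogonal summand $\mathbb C$ on which $D=d_2I$, and set $g(x,w)=(g(x),0)$ and $\varphi(x,w)=\varphi(x)$. Approximating $\Gamma$ by $(\Gamma(t),\eta e^{2\pi it/T})$ with $\eta\to0$, we may assume that $\Gamma$ is a smooth regular Jordan curve.

Apply Lemma 2.3 with respect to the inner product
$$\langle x,y\rangle+(q^{-1}-1)\langle x,\mathbf e\rangle\langle y,\mathbf e\rangle.$$
Norms and inner products below are the original ones. Put
$$c_0=\frac{1-q}{2\sqrt q},\qquad\epsilon=\frac{d_2}{2\rho}\Big(1-\frac\rho\Theta\Big),\qquad c=c_0+\epsilon.$$
Let $u,v$ be the partial derivatives of $X$, let $M=f'(X)$, and let $(r,\theta)$ be polar coordinates. Since $X$ is harmonic, the formulas of Green and Stokes give
$$\int_0^{2\pi}\langle f(X),X_r+cX_\theta\rangle\,d\theta=\iint\big(\langle Mu,u+cv\rangle+\langle Mv,v-cu\rangle\big).\tag{2.4}$$

We claim that the integrand on the right is nonpositive. It is homogeneous and invariant under rotations of the pair $(u,v)$, so we may assume $v\perp\mathbf e$ and $\|v\|=1$. Conformality then gives $u\perp v$ and, for some $z\in[0,1]$,
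$$\langle u,\mathbf e\rangle^2=q(1-z),\qquad l^2:=\|u\|^2=q+(1-q)z.$$

The symmetric operators $D$ and $\nabla^2\varphi$ do not contribute to the terms containing $c$. By (2.1) and convexity, their total contribution is at most $-R$, where
$$R=d_2+qd_1+(d_2-qd_1)z\ \ge\ (d_2+qd_1)\Big(1+\frac{1-q^2}{1+q^2}z\Big).$$
The last inequality uses $d_1\le qd_2$.

When $c$ is replaced by $c_0$, the contribution of $g'$ is the pairing of its compression to the orthonormal basis $(u/l,v)$ with the matrix
$$\begin{pmatrix}l^2&-c_0l\\c_0l&1\end{pmatrix}.$$
It is therefore at most $\rho\mathcal N$, where $\mathcal N$ is the sum of the singular values of this matrix. We have
$$\mathcal N^2=(1+l^2)^2+4c_0^2l^2=(l^2+q)(l^2+q^{-1})=2(1+q^2)\Big(1+\frac{1-q}{2q}z\Big)\Big(1+\frac{q(1-q)}{1+q^2}z\Big).$$
Since $q\ge\sqrt5-2$, we have $1+3q^2\le4q(1+q)$. The arithmetic–geometric mean inequality now yields
$$\frac{\mathcal N}{\sqrt{2(1+q^2)}}\le1+\frac{(1-q)(1+3q^2)}{4q(1+q^2)}z\le1+\frac{1-q^2}{1+q^2}z.$$
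Thus $\Theta\mathcal N\le R$. Passing from $c_0$ to $c$ adds at most $2\rho\epsilon$. As $R\ge d_2$, the integrand is at most $2\rho\epsilon-(1-\rho/\Theta)R\le0$. This proves the claim.

On the unit circle, $(X_r,X_\theta)$ is a rotation of $(u,v)$. With the same normalization, write $X_\theta=u\cos\psi+v\sin\psi$. Then
$$|\langle X_r,X_\theta\rangle|=(1-l^2)|\sin\psi\cos\psi|\le\frac{1-l^2}{2l}\|X_\theta\|^2\le c_0\|X_\theta\|^2,\qquad\|X_r\|\le q^{-1/2}\|X_\theta\|.$$
Write $X(e^{i\theta})=\Gamma(t(\theta))$ with $t'\ge0$, and put $b=X_r+cX_\theta$. It follows that
$$\langle b,\Gamma'\rangle\ge\epsilon t'\|\Gamma'\|^2,\qquad\|b\|\le(q^{-1/2}+c)\,t'\|\Gamma'\|.$$
Insert $f=\chi\Gamma'-(\chi\Gamma'-f)$ in the left side of (2.4), which is nonpositive, and change variables. This gives (2.3) with $K=(q^{-1/2}+c)/\epsilon$. □

**Lemma 2.6.** *If $\rho<Q$, then $f=g-D$ satisfies the loop inequality.*

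**Proof.** By Lemma 2.5 we may assume $d_2>(2+\sqrt5)d_1$. Then $\omega=(d_2^2-d_1^2)/2$ satisfies
$$\omega\ge d_1^2,\qquad Q^2=d_1^2+\omega=d_2^2-\omega.$$
Write $\Gamma=s\mathbf e+y$ and $f(\Gamma)=a\mathbf e+b$ with $y,b\perp\mathbf e$, and put $\xi=s-d_1a/\omega$.

Let $\Delta$ denote the difference between two times at which $\xi$ takes the same value, so that $\Delta s=d_1\Delta a/\omega$. Since $g$ is $Q$-Lipschitzian and $\|D\Delta y\|\ge d_2\|\Delta y\|$,
$$\frac{Q^2}\omega(\Delta a)^2=(\Delta a+d_1\Delta s)^2-Q^2(\Delta s)^2\le Q^2\|\Delta y\|^2-\big(d_2\|\Delta y\|-\|\Delta b\|\big)_+^2\le\frac{Q^2}\omega\|\Delta b\|^2.$$
The last step maximizes over $\|\Delta y\|$. Hence $|\Delta a|\le\|\Delta b\|$.

Consequently the bounded upper semicontinuous function
$$\psi(r)=\max\{a(t)-\|b(t)\|:\xi(t)=r\}$$
satisfies $|a-\psi(\xi)|\le\|b\|$. The curve is closed, so $\int\psi(\xi)\xi'=\int aa'=0$. Therefore
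$$\int as'=\int(a-\psi(\xi))\,\xi'\le\int\|b\|\,|\xi'|.\tag{2.5}$$

All derivatives occurring here are bounded by $K\|\Gamma'\|$. In an integral against one of them, exchanging $f(\Gamma)$ and $\chi\Gamma'$ thus costs $O(E)$. In particular,
$$\int\chi s'a'=O(E),\qquad\int\chi\langle(f\circ\Gamma)',D\Gamma'\rangle=O(E),\tag{2.6}$$
because after the exchange both integrands are exact derivatives. In the same way, (2.5) gives $2\int\chi s'^2\le\int\chi(\|y'\|^2+\xi'^2)+KE$. Expanding $\xi'^2$ and using (2.6) and $d_1^2\le\omega$, we obtain
$$\omega\int\chi\,(s'^2-\|y'\|^2)\le\int\chi a'^2+KE.$$

On the other hand, $\|(f\circ\Gamma)'+D\Gamma'\|\le\rho\|\Gamma'\|$. Squaring and using (2.6), we get
$$\int\chi\Big(a'^2+Q^2\|\Gamma'\|^2-\omega(s'^2-\|y'\|^2)\Big)\le\rho^2\int\chi\|\Gamma'\|^2+KE.$$
The last two inequalities add up to $(Q^2-\rho^2)\int\chi\|\Gamma'\|^2\le KE$. □

The next proof builds a function from a cyclic inequality, as Rockafellar [16] does for cyclically monotone operators.

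**Lemma 2.7.** *Assume that $\rho<\Theta$, or that $\rho<Q$ and $C$ is affine. Let $\Lambda\subset C$ be nonempty and compact, with $\Phi_t\Lambda\subset\Lambda$ for $t\ge0$. There is a Lipschitzian $V:\mathbb H_1\to\mathbb R$ such that $V(\Lambda\cap\mathrm{Sol})$ has measure zero and*
$$V(\Phi_tp)\le V(p)-\int_0^t\Big\|\frac d{dr}\Phi_rp\Big\|^2dr\qquad(p\in\Lambda,\ t\ge0).\tag{2.7}$$

**Proof.** Consider three kinds of links between points of $\Lambda$:

1. from $p$ to $\Phi_tp$, with cost $-\int_0^t\|\frac d{dr}\Phi_rp\|^2dr$;
2. from any $p$ to any $p'$, with cost $K_1\|p-p'\|$;
3. from $p\in\mathrm{Sol}$ to $p'\in\mathrm{Sol}$, with cost $K_1\|p-p'\|^2$.

We claim that, for some $K_1$, every closed finite chain of links has nonnegative cost.

Let first $\rho<\Theta$. By Lemma 2.5 with $\varphi=\frac k2\operatorname{dist}(\cdot,C)^2$, the mappings $f_k=-F-k(I-P_C)$, $k\ge1$, satisfy (2.3) with a common constant. Fix a closed chain and replace its links by curves as follows.

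*First kind.* Use $\chi=1$ and the solution of $u_k'=f_k(u_k)$, $u_k(0)=p$. This contributes nothing to $E$. By monotonicity of $I-P_C$ and Gronwall's inequality, the $u_k$ are uniformly bounded on $[0,t]$. The function $\varrho=\operatorname{dist}(u_k,C)$ satisfies $\frac12(\varrho^2)'\le K\varrho-k\varrho^2$, so $\varrho\le K/k$. For $u(r)=\Phi_rp$ and $n=-Fu-u'\in N_C(u)$ we then have
$$\tfrac12\big(\|u_k-u\|^2\big)'\le\rho\|u_k-u\|^2+\|n\|\varrho.$$
Hence $u_k\to u$ uniformly, and $\liminf\int\|u_k'\|^2\ge\int\|u'\|^2$.

*Second kind.* Use $\chi=0$ and the segment $[p,p']\subset C$. Its contribution to $E$ is at most $\|p-p'\|\sup_{\operatorname{conv}\Lambda}\|F\|$.

*Third kind.* Let $\zeta$ traverse the segment from $p-Fp$ to $p'-Fp'$, and put $\pi=P_C\zeta$ and $n=\zeta-\pi$. Then $\pi$ runs from $p$ to $p'$. Use $\chi=0$ and the curve $\pi+n/k$, whose length is at most $K\|p-p'\|$. On it, $f_k$ converges uniformly to $-(F\pi+n)$. This vanishes at the initial point, so its norm is at most $K\|p-p'\|$. The contribution to $E$ is at most $K\|p-p'\|^2+o(1)$, with $K$ depending only on the Lipschitz constant of $F$.

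The endpoints of these curves converge to those of the links and lie within $O(1/k)$ of $C$. Close the gaps by segments with $\chi=0$. On these segments $f_k$ is uniformly bounded, so they contribute $o(1)$. Letting $k\to\infty$ in (2.3) proves the claim.

Now let $C=p_0+W$ be affine and $\rho<Q$. Then $\Phi$ is the flow of $-P_WF$. Apply Lemma 2.6 on $W\oplus\mathbb R^2$ to the mapping $(w,w')\mapsto(P_W(g(p_0+w)-Dp_0),0)$ and the operator $P_WD|_W\oplus d_2I$. By (2.1), the two lowest min–max values of this operator are at least $d_1$ and $d_2$. Use exact trajectories for links of the first kind and straight segments for the others. On a segment joining two solutions we have $\|P_WF\|\le K\|p-p'\|$, so the claim follows again.

Fix $p_*\in\Lambda$, and let $V(p)$ be the infimum of the costs of chains from $p_*$ to $p$. By the claim, $|V(p)|\le K_1\|p-p_*\|$. Along a link, $V$ increases by at most its cost. Thus (2.7) holds and $V$ is Lipschitzian on $\Lambda$. Extend it to a Lipschitzian function on $\mathbb H_1$.

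For $p,p'\in\mathrm{Sol}$ we have $\langle Fp-Fp',p-p'\rangle\le0$. By (2.1),
$$(d_2-\rho)\|p-p'\|^2\le(d_2-d_1)\langle p-p',\mathbf e\rangle^2.\tag{2.8}$$
Links of the third kind now give $|V(p)-V(p')|\le K\langle p-p',\mathbf e\rangle^2$ on $\Lambda\cap\mathrm{Sol}$. Divide an interval containing $\langle\Lambda,\mathbf e\rangle$ into $j$ equal parts. This covers $V(\Lambda\cap\mathrm{Sol})$ by $j$ sets of diameter $O(j^{-2})$, so its measure is zero. □

## 3 Main Result

We now apply these lemmas to the scheme (1.2).

**Theorem 3.1.** *Let the data be as in Section 1, with $D$ self-adjoint and $\mathcal J\ne\emptyset$. Let $\{x_m\}$ be generated by (1.2), where, for some $b\in(0,1)$:*

*(i) $\alpha_m>0$, $\alpha_m\to0$ and $\sum\alpha_m=\infty$;*

*(ii) $\sigma_m,\gamma_m\in[0,b]$ and $\delta_m^i\in[1-b,b]$;*

*(iii) $\lambda,\delta>0$ and $\delta\|A\|^2<2$;*

*(iv) either $\beta\rho<\mu\Theta$, with $\Theta$ as in (2.2), or $\beta\rho<\mu Q$ and $\mathcal J$ is affine.*

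*If $\{x_m\}$ is bounded, then it is relatively compact, and its cluster set is a point or a Lipschitz arc consisting of solutions of (1.3). In particular, it converges strongly to a solution if the solution set contains no arc.*

*The sequence is bounded whenever $\beta\limsup_{\|x\|\to\infty}\|g(x)\|/\|x\|<\mu d_1$, for instance when $g$ is bounded.*

Condition (iv) holds if $\beta\rho<\mu Q$ and $d_2\le(2+\sqrt5)d_1$. It also holds whenever $\beta\rho\le0.973\,\mu Q$.

**Proof.** Replacing $D$ and $g$ by $\mu D$ and $\beta g$, we may take $\mu=\beta=1$. Put $C=\mathcal J$. The argument has five steps.

**Step 1.** *The basic estimate and boundedness.* Put
$$R_0=I+\delta A^*(J^{B_2}_\lambda-I)A,\qquad R_1=J_\lambda^{B_1},\qquad R_{i+1}=S_i^m.$$
The corresponding residuals are
$$\varrho_0(y)=\|(I-J_\lambda^{B_2})Ay\|,\qquad\varrho_1(y)=\|y-J_\lambda^{B_1}y\|,\qquad\varrho_{i+1}(y)=\|y-S_iy\|.$$
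Resolvents are firmly nonexpansive and the $S_i^m$ are averaged. Hence, for $p\in C$,
$$\|R_jy-p\|^2\le\|y-p\|^2-c_1\varrho_j(y)^2,\qquad\|R_jy-y\|\le K\varrho_j(y),$$
where $c_1=\min\{\delta(2-\delta\|A\|^2),(1-b)^2\}$.

Let $y_0=x_m$, $y_{j+1}=R_jy_j$ and $r_m=\sum_{j=0}^{N+1}\varrho_j(y_j)$. Then $\|y_j-x_m\|\le Kr_m$, and so $\varrho_j(x_m)\le Kr_m$. By Lemma 2.1, weak limits of subsequences along which $r_m\to0$ belong to $C$.

The point $z_m=\sigma_mx_m+(1-\sigma_m)w_m$ is a convex combination of $x_m$ and $y_{N+2}$, with weight at least $(1-b)^2$ on the latter. Thus, for some $c>0$,
$$\|z_m-p\|^2\le\|x_m-p\|^2-2cr_m^2,\qquad\|z_m-x_m\|+\|w_m-x_m\|\le Kr_m.$$
We have $x_{m+1}=z_m-\alpha_m(Fx_m+D(w_m-x_m))$. Expanding the square and applying Young's inequality to the terms containing $\alpha_mr_m$, we get
$$\|x_{m+1}-p\|^2\le\|x_m-p\|^2-2\alpha_m\langle Fx_m,x_m-p\rangle-cr_m^2+K\alpha_m^2(1+\|x_m\|+\|p\|)^2.\tag{3.1}$$

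Under the growth condition on $g$, for fixed $p$ there is $\eta>0$ with $\langle Fx,x-p\rangle\ge\eta\|x-p\|^2-K$. Then $\|x_{m+1}-p\|^2\le(1-\eta\alpha_m)\|x_m-p\|^2+K\alpha_m$ for large $m$, which gives boundedness.

From now on we assume that $\{x_m\}$ is bounded. In particular, $\|x_{m+1}-x_m\|\le K(r_m+\alpha_m)$.

**Step 2.** *Weak limits.* Let $t_m=\sum_{j<m}\alpha_j$, and put $x(t)=x_m$ on $[t_m,t_{m+1})$. Given $m_k\to\infty$, let $X_k(t)=x(t_{m_k}+t)$. We show that, along a subsequence,
$$X_k(t)\rightharpoonup\bar x(t)\in C\quad\text{for almost every }t\in\mathbb R.\tag{3.2}$$

By (3.1), the sums of $r_m^2$ over time windows of fixed length are bounded. The sums of $\alpha_mr_m^2$ over such windows therefore tend to zero. After passing to a subsequence, the residual $r_m$ belonging to $X_k(t)$ tends to zero for almost every $t$. For these $t$, all weak cluster points of $X_k(t)$ lie in the separable set $C_0=C\cap\overline{\operatorname{span}}\{x_m\}$.

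For each $p\in C_0$, (3.1) shows that $\|x_m-p\|^2-K_pt_m$ is nonincreasing for some $K_p$. By Helly's theorem and a diagonal argument, we may assume that $\|X_k(t)-p\|^2$ converges for all $t$ and all $p$ in a countable dense subset of $C_0$. Then $\langle X_k(t),p-p'\rangle$ converges for all $p,p'\in C_0$. Two weak cluster points in $C_0$ must therefore coincide, which proves (3.2).

**Step 3.** *Comparison with curves in $C$.* Let $u:[a,a']\to C$ be Lipschitzian, and let $n\in L^\infty$ satisfy $n(t)\in N_C(u(t))$. Suppose that, for some $\eta\in\mathbb R$ and some $\epsilon_k\to0$ in $L^1$,
$$\langle FX_k+u'+n,X_k-u\rangle\ge\eta\|X_k-u\|^2-\epsilon_k.\tag{3.3}$$
We show that, uniformly on $[a,a']$,
$$\|X_k(t)-u(t)\|^2\le e^{-2\eta(t-a)}\|X_k(a)-u(a)\|^2+o(1).\tag{3.4}$$

By (3.2) and dominated convergence, $\langle n,X_k-u\rangle_+\to0$ in $L^1$. So we may delete $n$ from (3.3) after changing $\epsilon_k$.

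Let $I=[t_m-t_{m_k},\,t_{m+1}-t_{m_k}]$ be contained in $[a,a']$, and put $E_m=\|x_m-u(t_m-t_{m_k})\|^2$. Apply (3.1) with $p=u(t_m-t_{m_k})$. Moving $p$ to the value of $u$ at the right end of $I$ adds
$$-2\int_I\langle u',X_k-u\rangle+O(\alpha_mr_m+\alpha_m^2).$$
The term $-cr_m^2$ in (3.1) absorbs $O(\alpha_mr_m)$ up to $O(\alpha_m^2)$. Hence
$$E_{m+1}\le E_m-2\int_I\langle FX_k+u',X_k-u\rangle+K\alpha_m^2\le e^{-2\eta\alpha_m}E_m+2\int_I|\epsilon_k|+K\alpha_m^2.$$
The errors summed over $[a,a']$ tend to zero. By (3.1), the incomplete intervals at the two ends also contribute $o(1)$. Iterating gives (3.4).

**Step 4.** *Compactness and tracking.* We feed back the single coordinate $\langle\bar x,\mathbf e\rangle$, a device familiar from data assimilation [2]. Fix $p_0\in C$ and $T>0$, and put $\kappa=d_2-d_1$. By Lemma 2.2 we can solve
$$u'+Fu+\kappa\langle u-\bar x,\mathbf e\rangle\mathbf e+n=0,\qquad n\in N_C(u),\qquad u(-T)=p_0.$$
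By (2.1), the left side of (3.3) is at least
$$(d_2-\rho)\|X_k-u\|^2-\kappa\langle X_k-\bar x,\mathbf e\rangle\langle X_k-u,\mathbf e\rangle.$$
The last term tends to zero in $L^1(-T,0)$ by (3.2). So (3.4) gives
$$\limsup_k\|x_{m_k}-u(0)\|^2\le e^{-2(d_2-\rho)T}\sup_m\|x_m-p_0\|^2.$$
Since $T$ is arbitrary and $\rho<d_2$, the subsequence is Cauchy and its limit lies in $C$. Thus $\{x_m\}$ is relatively compact, and its cluster set $\Lambda$ is a compact subset of $C$.

If $x_{m_k}\to p$, then (3.3) holds for $u(t)=\Phi_tp$ with $\eta=-\rho$ and $\epsilon_k=0$. Applying Steps 2 and 3 to arbitrary subsequences, we obtain
$$X_k(t)\to\Phi_tp\quad\text{uniformly on bounded subsets of }[0,\infty).\tag{3.5}$$
It follows that $\Phi_t\Lambda\subset\Lambda$ and $\|x_{m+1}-x_m\|\to0$. In particular, $\Lambda$ is connected.

**Step 5.** *The cluster points are solutions.* Take $V$ from Lemma 2.7. As in [3, Proposition 6.4], we use the smallness of $V(\Lambda\cap\mathrm{Sol})$ to show that $V(x_m)$ converges.

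Suppose that it does not. Choose $a<a'$ strictly between its lower and upper limits, with $a\notin V(\Lambda\cap\mathrm{Sol})$. There are indices $m_k<m_k'$ tending to infinity such that
$$V(x_{m_k})\le a<V(x_m)\quad(m_k<m\le m_k'),\qquad V(x_{m'_k})>a'.$$
We may assume $x_{m_k}\to p$. Then $V(p)=a$, so $p\notin\mathrm{Sol}$. By (2.7), $V(\Phi_tp)\le a$ on $[0,1]$ and $V(\Phi_1p)<a$. By (3.5), for large $k$ the sequence $V(x_m)$, $m>m_k$, falls below $a$ before it reaches $a'$. This is a contradiction.

Hence $V$ is constant on $\Lambda$, and (2.7) gives $\Lambda\subset\mathrm{Sol}$. By (2.8), the mapping $p\mapsto\langle p,\mathbf e\rangle$ is bi-Lipschitzian on the compact connected set $\Lambda$. So $\Lambda$ is a point or a Lipschitz arc. □

## 4 Examples

We now show how far Theorem 3.1 can be improved. Take
$$\mu=\beta=1,\quad\mathbb H_2=\mathbb H_1,\quad A=S_i=I,\quad B_1=N_C,\quad B_2=0,\quad\delta=\sigma_m=\gamma_m=\delta_m^i=\tfrac12.$$
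Then $\mathcal J=C$, and (1.2) becomes
$$x_{m+1}=\tfrac34x_m+\tfrac14P_Cx_m+\alpha_m\big(g(x_m)-\tfrac12D(x_m+P_Cx_m)\big).\tag{4.1}$$
The sequences start at a large index $m_0$. All hypotheses of [8, Theorem 3.1] then hold, apart from the bound on $\rho$.

**Example 4.1** (*failure above $Q$, for every $D$*). Let $\rho>Q$, and put $a=(d_1+d_2)/2$ and $d=(d_2-d_1)/2$. Since $Q^2=a^2+d^2$, there is $\omega>d$ with $a^2+\omega^2<\rho^2$.

By the min–max principle there are orthonormal vectors $e_1,e_2$ with $\|De_j-d_je_j\|$ as small as we wish. On their span $W$ define
$$M=\begin{pmatrix}d&-\omega\\\omega&-d\end{pmatrix},\qquad\text{so that}\qquad\operatorname{diag}(d_1,d_2)+M=\begin{pmatrix}a&-\omega\\\omega&a\end{pmatrix}.$$
The last matrix has norm $\sqrt{a^2+\omega^2}<\rho$. So $g=(D+M)P_W$ is $\rho$-Lipschitzian for suitable $e_1,e_2$.

Take $C=\mathbb H_1$, $\alpha_m=1/m$ and $0\ne x_{m_0}\in W$. Then $x_{m+1}=(I+\alpha_mM)x_m$. The eigenvalues of $M$ are $\pm i\sqrt{\omega^2-d^2}$. In a suitable Euclidean norm on $W$ we therefore have
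$$|x_{m+1}|^2=\big(1+(\omega^2-d^2)m^{-2}\big)|x_m|^2.$$
The sequence is bounded and its cluster points lie in $W\setminus\{0\}$. There $Fx=-Mx\ne0$, so none of them solves (1.3).

Together with Lemma 2.6, this also shows that $Q$ is the infimum of the Lipschitz constants of mappings $g$ for which $u'=g(u)-Du$ has a nonconstant periodic solution.

**Example 4.2** (*arcs occur just above $d_1$*). In $\mathbb R^2$ let $D=\operatorname{diag}(d_1,d_2)$, $C=\mathbb R\times\{0\}$ and
$$g(s,y)=(d_1s+\varepsilon y\cos\ln|y|,\ 1),$$
extended continuously to $y=0$. This mapping is $(d_1+\sqrt2\varepsilon)$-Lipschitzian. Put $y_m=m^{-1/2}$ and $\alpha_m=(y_{m+1}-\frac34y_m)/(1-\frac12d_2y_m)$. Then $x_m=(s_m,y_m)$ satisfies (4.1) when
$$s_{m+1}-s_m=\varepsilon\alpha_my_m\cos\ln y_m=\frac\varepsilon{4m}\cos\big(\tfrac12\ln m\big)+O(m^{-3/2}).$$
Hence $s_m=\text{const}+\frac\varepsilon2\sin(\frac12\ln m)+o(1)$, and the cluster set is a segment. So the arcs in Theorem 3.1 cannot be excluded.

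Finally we show that a curved constraint set can lower the threshold when $d_2/d_1$ is large.

**Theorem 4.3.** *There are $\rho_*<\sqrt2$ and $d_*>0$ with the following property. Let $0<d_1\le d_*$ and $D=\operatorname{diag}(d_1,2,2,2,2,2)$, so that $Q>\sqrt2$. Then there are a closed convex set $C\subset\mathbb R^6$, a bounded $\rho_*$-Lipschitzian mapping $g$, steps satisfying (i), and a bounded sequence satisfying (4.1) that has cluster points which do not solve (1.3).*

**Proof.** The iterates will run forward along one helix and back along another. The two helices are tapered so that they meet at both ends.

**Step 1.** *The data.* Write points of $\mathbb R^4$ as $(s,y,z)\in\mathbb R\times\mathbb R\times\mathbb C$, with $\langle z,z'\rangle=\operatorname{Re}z\overline{z'}$. For small $\varepsilon>0$ put
$$d_*=\varepsilon^{3/2},\quad\ell=11\varepsilon^{3/2},\quad c=1-2\varepsilon^2,\quad\nu_-=-\varepsilon^3,\quad\nu_+=\nu_-+1+4\varepsilon^2-\ell/2.$$
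For $0\le\kappa\le1/10$ let $s(\theta)=\kappa^{-1}\tanh\kappa\theta$, with $s(\theta)=\theta$ if $\kappa=0$. Let $h=s'(\theta)=1-\kappa^2s^2$, and regard $Z=he^{i\theta}$ as a function of $s$. Then
$$|h'(\theta)|\le2\kappa h,\qquad|h''(\theta)|\le4\kappa^2h,\qquad|Z'(s)|^2\le1+4\kappa^2,\qquad|Z''(s)|\le2/h.$$

On the convex set $U=\{\kappa|s|<1,\ |z|<3\varepsilon(1-\kappa^2s^2)\}$ define
$$\varphi(s,y,z)=\tfrac12(\ell-d_1)s^2+\tfrac12\sqrt\varepsilon\,|z|^2-3\varepsilon\langle iZ(s),z\rangle.$$
Its Hessian is positive semidefinite for small $\varepsilon$, because
$$\big(\ell-d_1-3\varepsilon|Z''||z|\big)\sqrt\varepsilon\ge10\varepsilon^2-18\varepsilon^{5/2}\ge9\varepsilon^2|Z'|^2.$$
So $\varphi$ is convex on $U$. Consider the following curves in $U$, parametrized by $\theta\in\mathbb R$:
$$\xi_+=(s,\ cs-h,\ \varepsilon he^{i\theta}),\qquad\xi_-=(s,\ cs,\ (2+i)\varepsilon he^{i\theta}).$$
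With $D_0=\operatorname{diag}(d_1,2,2,2)$, set
$$k_\pm=\nu_\pm\xi_\pm'+D_0\xi_\pm+\nabla\varphi(\xi_\pm).$$
These functions do not depend on $d_1$. We shall show that $\xi_\pm(\theta)\mapsto k_\pm(\theta)$ has Lipschitz constant less than $\sqrt2$.

**Step 2.** *The case $\kappa=0$.* Here
$$k_+=(\nu_++\ell\theta+3\varepsilon^2,\ \ c\nu_++2c\theta-2,\ \ \varepsilon A_+e^{i\theta}),$$
$$k_-=(\nu_-+\ell\theta+6\varepsilon^2,\ \ c\nu_-+2c\theta,\ \ \varepsilon A_-e^{i\theta}),$$
where $A_+\to2-2i$ and $A_-\to4-i$ as $\varepsilon\to0$.

For two points of the same curve whose parameters differ by $u$,
$$2|\Delta\xi|^2-|\Delta k|^2=(2-2c^2-\ell^2)u^2-\varepsilon^2(j+o(1))|e^{iu}-1|^2\ge(1-o(1))\,\varepsilon^2u^2,$$
where $j=6$ on $\xi_+$ and $j=7$ on $\xi_-$.

For the pair $\xi_+(\theta+u),\xi_-(\theta)$, put $\nu=\nu_+-\nu_-$. The first two coordinates contribute
$$2u^2+2(cu-1)^2-(\nu-3\varepsilon^2+\ell u)^2-(c\nu+2cu-2)^2=\varepsilon^2(8u^2-8u+2)+O(\varepsilon^3)(1+u^2)$$
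to $2|\Delta\xi|^2-|\Delta k|^2$. The complex coordinate contributes $\varepsilon^2(-13+12\cos u+8\sin u+o(1))$. The total is $\varepsilon^2\big(H(u)+o(1)(1+u^2)\big)$, where
$$H(u)=8u^2-8u-11+12\cos u+8\sin u.$$
Now $H(0)=1$, $H'(0)=0$ and $H''\ge16-\sqrt{208}>1$. Hence $H(u)\ge1+u^2/2$.

Fix $\varepsilon$ small. We have $|\Delta\xi|^2\le Ku^2$ in the first case and $|\Delta\xi|^2\le K(1+u^2)$ in the second. So there is $\rho_0\in(1,\sqrt2)$ with $|\Delta k|\le\rho_0|\Delta\xi|$ for all pairs. Fix numbers
$$\rho_0<\rho_1<\rho_2<\rho_3<\rho_*<\sqrt2.$$

**Step 3.** *Tapering.* For every $\kappa$ we have
$$\xi_\pm=s\,\mathbf v+h\,a_\pm(\theta),\qquad k_\pm=s\,\mathbf w+h\,\tilde a_\pm(\theta)+h'\hat a_\pm(\theta).$$
Here $\mathbf v=(1,c,0)$ and $\mathbf w=(\ell,2c,0)$, while $a_\pm,\tilde a_\pm,\hat a_\pm$ are trigonometric polynomials independent of $\kappa$. Letting $u\to\infty$ in Step 2 gives $|\mathbf w|\le\rho_0|\mathbf v|$.

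If $|\theta-\theta_0|\ge T$ and $\kappa T\le1/4$, then $|\Delta s|\ge\frac T2\max\{h(\theta),h(\theta_0)\}$. Hence
$$\Delta\xi=\Delta s\,(\mathbf v+O(1/T)),\qquad\Delta k=\Delta s\,(\mathbf w+O(1/T)).$$
Fix $T$ so large that this implies $|\Delta k|\le\rho_1|\Delta\xi|$.

On $[\theta_0-T,\theta_0+T]$, the functions
$$\frac{\xi_\pm-s(\theta_0)\mathbf v}{h(\theta_0)},\qquad\frac{k_\pm-s(\theta_0)\mathbf w}{h(\theta_0)}$$
differ from their counterparts for $\kappa=0$ by $O(\kappa)$ in $C^1$, uniformly in $\theta_0$. For $\kappa=0$ we have $|\Delta\xi|\ge|u|$ on one curve and $|\Delta\xi|\ge1/2$ between the curves. Thus, for a small $\kappa>0$ which we now fix, $|\Delta k|\le\rho_1|\Delta\xi|$ for all pairs.

**Step 4.** *The constraint set.* Call a pair of smooth functions $Y_\pm(\theta)$ *regular* if $Y_+-Y_-$ and each derivative of positive order of $Y_\pm$ are $O(h)$. Such a pair defines a bounded Lipschitzian function on the union of the two curves. Indeed, its increment along one curve is $O(|\Delta s|)$, and
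$$h(\theta)\le2|\xi_+(\theta)-\xi_-(\theta_0)|\quad\text{for all }\theta_0,$$
as one sees from the coordinate $y-cs$. If $Y$ is regular, then so is $\dot Y_\pm:=\nu_\pm Y'_\pm$. Every derivative of $h$ is $O(h)$, so $\xi$, $\varphi(\xi)$ and $\nabla\varphi(\xi)$ are regular.

For $\eta>0$, let $C'\subset\mathbb R^5$ be the closure of the epigraph of $\eta\varphi$ over $U$. Let $D'=D_0\oplus2$, and put
$$P=(\xi,\eta\varphi(\xi)),\qquad n=(\nabla\varphi(\xi),-1/\eta)\in N_{C'}(P),\qquad G=\dot P+D'P+n.$$
The first four coordinates of $G$ equal $k$. The last is a constant plus $\eta$ times a regular function. Fix $\eta$ so small that $|\Delta G|\le\rho_2|\Delta P|$, and let $C=C'\times\{0\}\subset\mathbb R^6$.

**Step 5.** *The iterates.* Let $b_m=m^{-1/2}$ and
$$\alpha_m=b_{m+1}-\tfrac34b_m=\tfrac14b_m+O(b_m^3).$$
Start on the curve with sign $+$ at $\theta_{m_0}=0$, and put $\theta_{m+1}=\theta_m+\alpha_m\nu_\pm$, using the current sign. Change the sign at index $m+1$ if
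$$\nu_\pm\theta_{m+1}>0\quad\text{and}\quad h(\theta_{m+1})\le b_m^4.$$
Each run ends, since otherwise $|\theta_m|$ would grow like $\sqrt m$ while $h$ decays exponentially. The turning points tend alternately to $+\infty$ and $-\infty$.

Let $P_m,n_m$ be the values of $P,n$ at index $m$. For a constant $L>0$, define
$$x_m'=P_m+b_mn_m,\qquad x_m=(x_m',Lb_m).$$
Then $P_Cx_m=(P_m,0)$. So (4.1) holds if we prescribe $g(x_m)=(G_m,\,L+Lb_m)$, where
$$G_m=D'\big(P_m+\tfrac12b_mn_m\big)+n_m+\frac{P_{m+1}-P_m+b_{m+1}(n_{m+1}-n_m)}{\alpha_m}.$$

A change of sign alters $P_{m+1}$ and $n_{m+1}$ by $O(b_m^4)$. Taylor's formula therefore gives
$$G_m=G(P_m)+b_mY_1(P_m)+b_m^2Y_2(P_m)+O(b_m^3),$$
where $Y_1,Y_2$ are regular. For $m\ne j$ we have $b_m^3+b_j^3\le K|b_m-b_j|$. Hence
$$|G_m-G_j|\le(\rho_2+Kb_{m_0})|P_m-P_j|+K|b_m-b_j|.$$
Since $n$ is regular, we also have
$$(1-Kb_{m_0})|P_m-P_j|\le|x_m'-x_j'|+K|b_m-b_j|.$$
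For large $m_0$ these give $|G_m-G_j|\le\rho_3|x_m'-x_j'|+K|b_m-b_j|$, with $K$ independent of $L$. Because $\rho_*>\rho_3>1$, a large $L$ now ensures that
$$|g(x_m)-g(x_j)|^2\le\big(\rho_3|x_m'-x_j'|+K|b_m-b_j|\big)^2+L^2|b_m-b_j|^2\le\rho_*^2|x_m-x_j|^2.$$
By Kirszbraun's theorem, $g$ extends to a $\rho_*$-Lipschitzian mapping on $\mathbb R^6$. Composing it with the projection onto a large ball makes it bounded without changing the prescribed values.

Every point $p=(P_\pm(\theta),0)$ is a cluster point of the bounded sequence $\{x_m\}$. By continuity, $g(p)-Dp=(\dot P+n,L)$. The vector $(\dot P,0)$ is tangent to a smooth curve in $C$ passing through $p$, so it is orthogonal to $N_C(p)$. But
$$\langle g(p)-Dp,(\dot P,0)\rangle=|\dot P|^2>0.$$
Hence $p$ does not solve (1.3). □
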